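\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\om}{\Omega}
\newcommand{\nn}{{\bm n}}
\newcommand{\mm}{{\bm m}}
\newcommand{\ii}{{\bm i}}
\newcommand{\jj}{{\bm j}}
\newcommand{\hh}{{\bm h}}
\newcommand{\kk}{{\bm k}}
\newcommand{\el}{{\bm l}}
\newcommand{\uu}{{\bm 1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\C}{\mathscr C}
\newcommand{\GLT}{\sim_{GLT}}
\newcommand{\GLTom}{\sim_{GLT}^{\om}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A local approach to reduced GLT}
\author{Claude}
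\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbarino proved that the reduced generalized locally Toeplitz (GLT) sequences
on a Peano--Jordan measurable set $\om\subseteq[0,1]^d$ of positive measure,
with scalar symbols, obey nine rules of symbol calculus. His proof transfers
each rule from the classical GLT theory on the cube. We give a short direct
proof that assumes no theorem of the classical theory, and contains the cube as
a special case. It starts from the bounded band matrix-sequences whose entries,
near almost every point of $\om$, converge to those of a Toeplitz matrix. These
form an algebra, their singular value distribution follows from dominated
convergence, and their closure is the reduced GLT space.
\end{abstract}

Discretizing a linear differential equation on finer and finer grids produces
matrices of growing size, and the speed of iterative solvers depends on how
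their eigenvalues and singular values are distributed. On the cube $[0,1]^d$,
the theory of generalized locally Toeplitz (GLT) sequences
\cite{Tilli,SC03,book} describes these distributions by a function
$\kappa(x,\theta)$, the symbol. On a subdomain $\om$, one keeps only the rows
and columns whose grid points lie in $\om$. The resulting \emph{reduced GLT
sequences} were proposed by Serra-Capizzano \cite{SC03,SC06}, and their theory
was built by Barbarino \cite{reduced} for Peano--Jordan measurable sets of
positive measure. His main theorem \cite[Theorem 4.1]{reduced} lists nine
properties, \textbf{GLT\,1--9}, by which symbols are computed and turned into
spectral information.

The proof in \cite{reduced} has two layers. The first is the classical theory,
quoted from the monograph \cite{book} and from later papers such as
\cite{perturbation}. The second counts the grid points near $\partial\om$,
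studies how deleting and inserting rows and columns affects spectra, symbols
and distances, and then carries over the nine properties one by one. The recent
construction of Adriani and Schiavoni-Piazza \cite{unbounded} also obtains the
reduced algebras from the classical ones.

Here a single argument on $\om$ replaces both layers. It rests on three
observations.
\begin{itemize}
\item Look at a band matrix from the grid point next to a fixed $x\in\om$, and
ask only that each entry converge, for almost every $x$, to the entry of a
Toeplitz matrix. This property is preserved exactly by products. Since the
boundary is eventually out of sight from any interior point, there are no
commutators or boundary layers to estimate.
\item The closure of this algebra is isometric to its space of symbols. Once
this is known, any two approximations of a symbol are interchangeable, and the
closure is recognized at once as the reduced GLT space.
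\item The functional calculus is as easy for normal matrices as for Hermitian
ones. With it, the non-Hermitian perturbation rule \textbf{GLT\,2} follows from
the Schur form, without any perturbation theorem for eigenvalues.
\end{itemize}
We use only textbook tools: the singular value and Schur decompositions, the
Stone--Weierstrass theorem, and basic facts on integration and on weak
convergence of measures.

The results are known, and so are several ingredients of the proof. The moment
method for band matrices with varying diagonals goes back to Kac, Murdock and
Szeg\H o \cite{KMS}; see also \cite{BM}. Our pointwise condition combines the
idea behind Tilli's locally Toeplitz sequences \cite{Tilli} with local
convergence in the spirit of Benjamini and Schramm \cite{BS}. The isometry and
the diagonal argument of Section \ref{iso} are due to Barbarino
\cite{equivalence}, who also studied symbols through distances between measures
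\cite{measures}. The calculus of tails in Section \ref{tails} is the usual one
for convergence in measure of operators \cite{FK}. Normal GLT sequences on the
cube are treated in \cite{normal}, and the use of the Schur form for nearly
Hermitian matrices is classical \cite{Kahan}. What we add is the shorter route.

Section \ref{review} gives the definitions, and Section \ref{tails} proves two
lemmas on convergence. Section \ref{local} introduces the local pairs. Section
\ref{red} identifies their closure and proves the main theorem, followed by the
isometry with measurable functions. Section \ref{future} mentions what is left
out.

\section{Generalized Locally Toeplitz Sequences}\label{review}

\subsection{Multidimensional Notation}

Operations and inequalities on $d$-indices are componentwise, and
$N(\nn)=n_1\cdots n_d$. We fix positive $d$-indices $\nn=\nn(n)$ with
$\min_j n_j\to\infty$. We also fix $\om\subseteq Q:=[0,1]^d$ with $\mu(\om)>0$
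and $\mu(\partial\om)=0$, where $\mu$ is the Lebesgue measure, and put
\[
V_n=\Bigl\{\ii\in\mathbb Z^d:\ \uu\le\ii\le\nn,\ \frac{\ii}{\nn+\uu}\in\om\Bigr\},
\qquad d_n=\#V_n .
\]
A \emph{sequence on $\om$} is a sequence $A=\{A_n\}_n$ of complex matrices with
rows and columns indexed by $V_n$, in lexicographic order. We ignore the
finitely many $n$ with $d_n=0$. A \emph{function} is a measurable map
$\kappa:\om\times[-\pi,\pi]^d\to\mathbb C$, up to equality a.e. We write
$\mathbb P$ for the normalized Lebesgue measure on this domain and
$\langle\kappa\rangle=\int\kappa\,d\mathbb P$. A \emph{pair} $(A,\kappa)$
consists of a sequence and a function. Pairs form a $*$-algebra, with
$(A,\kappa)^*=(\{A_n^*\}_n,\overline\kappa)$. The spectral and Schatten norms
are $\|\cdot\|$ and $\|\cdot\|_q$.

\subsection{Symbols and Approximating Classes of Sequences}

The relations $A\sim_\sigma\kappa$ and $A\sim_\lambda\kappa$ mean, respectively,
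\[
\frac1{d_n}\sum_{j}F(\sigma_j(A_n))\to\langle F(|\kappa|)\rangle
\quad\forall F\in C_c(\mathbb R),\qquad
\frac1{d_n}\sum_{j}F(\lambda_j(A_n))\to\langle F(\kappa)\rangle
\quad\forall F\in C_c(\mathbb C).
\]
For $t\ge0$, the \emph{tails} of a matrix $M$ of size $s$ and of a function
$\kappa$ are
\begin{equation}\label{tail}
\tau_M(t)=\frac{\#\{j:\sigma_j(M)>t\}}{s}=\min_{\|M-Z\|\le t}\frac{\rk Z}{s},
\qquad \tau_\kappa(t)=\mathbb P(|\kappa|>t),
\end{equation}
where the second expression for $\tau_M$ comes from the singular value
decomposition. In both cases let $p(u)=\inf_{t\ge0}\,(t+\tau_u(t))$. For a
sequence, let $\tau_A(t)=\limsup_n\tau_{A_n}(t)$ and $p(A)=\limsup_n p(A_n)$.

Then $p(A-B)$ is the usual pseudodistance $d_{\rm a.c.s.}(A,B)$ of approximating
classes of sequences (a.c.s.), and $p(\kappa-\xi)$ is the distance
$d_{\rm mea}(\kappa,\xi)$ of convergence in measure. Limits of sequences,
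functions and pairs refer to these distances unless we say otherwise.

\subsection{Multilevel and Reduced GLT}

For $a:Q\to\mathbb C$ continuous a.e.\ and $f\in L^1([-\pi,\pi]^d)$, with
Fourier coefficients
$f_\kk=(2\pi)^{-d}\int f(\theta)e^{-\mathrm i\kk\cdot\theta}d\theta$, set
\[
D_n(a)=\diag_{\uu\le\ii\le\nn}a\Bigl(\frac\ii\nn\Bigr),\quad
T_n(f)=[f_{\ii-\jj}]_{\ii,\jj=\uu}^{\nn},\quad
D_n^\om(a)=\diag_{\ii\in V_n}a\Bigl(\frac{\ii}{\nn+\uu}\Bigr),\quad
T_n^\om(f)=[f_{\ii-\jj}]_{\ii,\jj\in V_n}.
\]
We drop the index $n$ to denote the whole sequence. The \emph{restriction}
$R_\om$ maps a pair on $Q$ to a pair on $\om$, by taking the $V_n\times V_n$
submatrices and restricting the function. The \emph{expansion} $E_\om$ goes the
other way, by padding matrices and function with zeros. Thus $R_\om E_\om$ is
the identity.

\begin{definition}\label{defGLT}
For a pair on $Q$, we write $B\GLT\xi$ if $(B,\xi)$ is a limit of finite sums
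of pairs $(D(a)T(f),\,a(x)f(\theta))$. For a pair on $\om$, we write
$A\GLTom\kappa$ if $(A,\kappa)=R_\om(B,\xi)$ for some $B\GLT\xi$.
\end{definition}

The first half is \cite[Definition 2.3]{tensor}; the a.e.\ convergence of
symbols required there is obtained by passing to a subsequence. Remark
\ref{LT} checks that the older definition in \cite{book} gives the same class.
The second half is the definition of \cite{reduced}.

\section{Tails and Convergence}\label{tails}

Let $u,v$ be two matrices of the same size, two sequences, or two functions.
Then
\begin{equation}\label{weyl}
\tau_{u+v}(s+t)\le\tau_u(s)+\tau_v(t),\qquad
\tau_{uv}(st)\le\tau_u(s)+\tau_v(t).
\end{equation}
For functions this is a union bound. For matrices, use \eqref{tail} to split
each of $u,v$ into a part of bounded norm and a part of low rank; for
sequences, take upper limits. In particular $p$ is subadditive. By its
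definition,
\begin{equation}\label{ptau}
p(u)\le t+\tau_u(t),\qquad\qquad p(u)<t\implies\tau_u(t)\le t .
\end{equation}
So $u_m\to0$ if and only if $\tau_{u_m}(t)\to0$ for every $t>0$. By Markov's
inequality, sequences $Z^{(m)}$ therefore tend to $0$ as soon as
\begin{equation}\label{small}
\lim_m\limsup_n\frac{\rk Z_n^{(m)}}{d_n}=0
\qquad\text{or}\qquad
\lim_m\limsup_n\frac{\|Z_n^{(m)}\|_q^q}{d_n}=0\quad(q=1\text{ or }2).
\end{equation}
We call $u$ \emph{sparsely unbounded} (s.u.) if $\tau_u(t)\to0$ as
$t\to\infty$. Every function is s.u.

\begin{lemma}\label{product}
For sequences or for functions, if $u_m\to u$, $v_m\to v$ and $u,v$ are s.u.,
then $u_mv_m\to uv$.
\end{lemma}
\begin{proof}
With $y_m=u_m-u$ and $z_m=v_m-v$, we have $u_mv_m-uv=y_mz_m+uz_m+y_mv$. By
\eqref{weyl}, for $s,t>0$,
\[
\tau_{y_mz_m}(t)\le\tau_{y_m}(1)+\tau_{z_m}(t),\quad
\tau_{uz_m}(t)\le\tau_u(s)+\tau_{z_m}(t/s),\quad
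\tau_{y_mv}(t)\le\tau_{y_m}(t/s)+\tau_v(s).
\]
Let $m\to\infty$, and then $s\to\infty$.
\end{proof}

\begin{lemma}\label{levy}
The pairs with $A\sim_\sigma\kappa$ form a closed set. For each of them, $A$ is
s.u.\ and $p(A)=p(\kappa)$.
\end{lemma}
\begin{proof}
A matrix and a function each define a probability measure on $[0,\infty)$: the
distribution of the singular values, or of the modulus. The L\'evy distance
between two such measures is
\[
L(u,v)=\inf\{\ve>0:\ \tau_u(t+\ve)\le\tau_v(t)+\ve\ \text{ and }\
\tau_v(t+\ve)\le\tau_u(t)+\ve\ \text{ for all }t\ge0\}.
\]
It metrizes weak convergence of probability measures, which can be tested on
$C_c(\mathbb R)$. Hence $A\sim_\sigma\kappa$ if and only if
$L(A_n,\kappa)\to0$. In that case $\tau_A(t+1)\le\tau_\kappa(t)$, so $A$ is
s.u. Also $p(A_n)\to p(\kappa)$, because $|p(u)-p(v)|\le2L(u,v)$ by the
definitions.

For two matrices of the same size or two functions, \eqref{weyl} and
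\eqref{ptau} give $L(u,v)\le p(u-v)$. So for any pair $(A,\kappa)$ and any
$B\sim_\sigma\xi$, the triangle inequality yields
\[
\limsup_n L(A_n,\kappa)\le p(A-B)+p(\kappa-\xi),
\]
which proves closedness.
\end{proof}

\section{Local Pairs}\label{local}

Let $\iota_n(x)=\lfloor(\nn+\uu)x\rfloor$. For fixed $\kk\in\mathbb Z^d$, the
grid points $(\iota_n(x)+\kk)/(\nn+\uu)$ tend to $x$. Hence, for every
$x\in(0,1)^d\setminus\partial\om$, and so for almost every $x\in Q$,
\begin{equation}\label{geometry}
\iota_n(x)+\kk\in V_n\iff x\in\om,\qquad\text{once $n$ is large enough (depending on $x,\kk$).}
\end{equation}
This is all we need to know about the shape of $\om$.

\begin{lemma}\label{average}
We have $d_n/N(\nn)\to\mu(\om)$. If $c_n:V_n\to\mathbb C$ are uniformly bounded
and $c_n(\iota_n(x))\to c(x)$ for a.e.\ $x\in\om$, then
$d_n^{-1}\sum_{\ii\in V_n}c_n(\ii)\to\langle c\rangle$.
\end{lemma}
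\begin{proof}
Extend $c_n$ by zero to $\mathbb Z^d$. By \eqref{geometry} and dominated
convergence,
\[
\frac1{N(\nn+\uu)}\sum_{\ii\in V_n}c_n(\ii)=\int_Qc_n(\iota_n(x))\,dx\to\int_\om c(x)\,dx .
\]
The case $c_n=1$ gives the first claim, and dividing by it gives the second.
\end{proof}

\begin{definition}
A pair $(A,\kappa)$ is \emph{local} if $\kappa$ is a finite sum
$\sum_\kk\kappa_\kk(x)e^{\mathrm i\kk\cdot\theta}$ with
$\kappa_\kk\in L^\infty(\om)$, and
\begin{enumerate}[label=(\roman*)]
\item for some integer $r$ and all $n$, the entries $(A_n)_{\ii,\jj}$ are at
most $r$ in modulus and vanish when $\|\ii-\jj\|_\infty>r$;
\item for a.e.\ $x\in\om$ and all $\kk,\el\in\mathbb Z^d$, we have
$(A_n)_{\iota_n(x)+\kk,\,\iota_n(x)+\el}\to\kappa_{\kk-\el}(x)$.
\end{enumerate}
\end{definition}

The entries in (ii) exist for large $n$ by \eqref{geometry}. The pair
$(T^\om(f),f)$ is local when $f$ is a trigonometric polynomial. The pair
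$(D^\om(a),a)$ is local when $a$ is bounded and continuous a.e., since (ii)
holds at the interior points where $a$ is continuous.

\begin{lemma}\label{moments}
The local pairs form a $*$-algebra with unit, and each of them satisfies
$A\sim_\sigma\kappa$.
\end{lemma}
\begin{proof}
Linear combinations, adjoints and the unit are clear, and products preserve
(i). Let $(A,\kappa)$ and $(B,\xi)$ be local, and write $\iota=\iota_n(x)$. For
a.e.\ $x\in\om$ and large $n$,
\[
(A_nB_n)_{\iota+\kk,\,\iota+\el}
=\sum_{\|\hh-\kk\|_\infty\le r}(A_n)_{\iota+\kk,\,\iota+\hh}\,(B_n)_{\iota+\hh,\,\iota+\el}
\ \longrightarrow\ \sum_\hh\kappa_{\kk-\hh}(x)\,\xi_{\hh-\el}(x)=(\kappa\xi)_{\kk-\el}(x),
\]
so the product is local.

Lemma \ref{average}, applied to the diagonal entries of a local pair, gives
$d_n^{-1}\tr A_n\to\langle\kappa_{\bm0}\rangle=\langle\kappa\rangle$. Using this
for the local pair $((A^*A)^m,|\kappa|^{2m})$, we get
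\[
\frac1{d_n}\sum_j\sigma_j(A_n)^{2m}\to\langle|\kappa|^{2m}\rangle,\qquad m=0,1,2,\dots
\]
Now $\kappa$ is bounded, and $\|A_n\|\le r(2r+1)^d$ by (i). Approximating
$t\mapsto F(\sqrt t)$ uniformly by polynomials on a compact interval gives
$A\sim_\sigma\kappa$.
\end{proof}

\section{Reduced GLT}\label{red}

\subsection{Reduced GLT Symbol}

Let $\C_\om$ be the closure of the set of local pairs on $\om$.

\begin{lemma}\label{closure}
The set $\C_\om$ is a closed $*$-algebra with unit. If
$(A,\kappa),(B,\xi)\in\C_\om$, then $A\sim_\sigma\kappa$ and
\begin{equation}\label{isometry}
p(A-B)=p(\kappa-\xi).
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas \ref{moments} and \ref{levy}, every $(A,\kappa)\in\C_\om$ has
$A\sim_\sigma\kappa$, with $A$ s.u. Linear combinations and adjoints pass to the
limit, and so do products, by Lemma \ref{product}. For \eqref{isometry}, apply
Lemma \ref{levy} to $(A-B,\kappa-\xi)\in\C_\om$.
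\end{proof}

\begin{lemma}\label{generators}
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\C_\om$ contains $(Z,0)$ for $Z\sim_\sigma0$, $(T^\om(f),f)$ for
$f\in L^1$, and $(D^\om(a),a)$ for $a$ continuous a.e.
\item Every function $\kappa$ is the a.e.\ limit of finite sums
$g_m=\sum_ja_{j,m}(x)f_{j,m}(\theta)$, with $a_{j,m}$ polynomials and $f_{j,m}$
trigonometric polynomials. If $(A,\kappa)\in\C_\om$, then
$\sum_jD^\om(a_{j,m})T^\om(f_{j,m})\to A$.
\end{enumerate}
Both statements also hold if $D_n^\om(a)$ samples $a$ at $\ii/\nn$ instead of
$\ii/(\nn+\uu)$.
\end{lemma}
\begin{proof}
(a) If $Z\sim_\sigma0$, then $p(Z)=0$ by Lemma \ref{levy}, so $(Z,0)$ is at
distance zero from the local pair $(0,0)$.

With $v(\theta)=(e^{-\mathrm i\jj\cdot\theta})_{\jj\in V_n}$, we have
$T_n^\om(f)=(2\pi)^{-d}\int f(\theta)v(\theta)v(\theta)^*d\theta$, and so
\begin{equation}\label{tracenorm}
\|T_n^\om(f)\|_1\le d_n\langle|f|\rangle .
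\end{equation}
If trigonometric polynomials $f_m$ tend to $f$ in $L^1$, then the local pairs
$(T^\om(f_m),f_m)$ tend to $(T^\om(f),f)$, by \eqref{tracenorm} and
\eqref{small}.

The truncations $a_m=a/\max(1,|a|/m)$ give local pairs $(D^\om(a_m),a_m)$, and
$a_m\to a$ pointwise. The rank of $D_n^\om(a-a_m)$ is the number of sampling
points where $|a|>m$. So by Lemma \ref{average},
\[
\limsup_n d_n^{-1}\rk D_n^\om(a-a_m)\le\langle\min(1,|a|/m)\rangle\xrightarrow{m\to\infty}0,
\]
and \eqref{small} applies again.

(b) By Stone--Weierstrass, such sums are uniformly dense in the continuous
functions on $Q\times(\mathbb R/2\pi\mathbb Z)^d$. Hence they are dense in
$L^1$ and, by truncation, dense for convergence in measure. Take $g_m\to\kappa$
in measure, and pass to a subsequence converging a.e. The sequence
$\sum_jD^\om(a_{j,m})T^\om(f_{j,m})$ forms a local pair with $g_m$, so by
\eqref{isometry} its distance from $A$ is $p(g_m-\kappa)\to0$.

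About the sampling points we used only that the one with index $\iota_n(x)+\kk$
tends to $x$, which holds for both grids.
\end{proof}

\begin{lemma}\label{identification}
$A\GLTom\kappa$ if and only if $(A,\kappa)\in\C_\om$.
\end{lemma}
\begin{proof}
Apply the last two lemmas to $Q$, with sampling points $\ii/\nn$. By (a), the
closed algebra $\C_Q$ contains every pair with $B\GLT\xi$, and by (b) it
contains no others. It remains to show that $R_\om(\C_Q)=\C_\om$.

By \eqref{geometry}, $R_\om$ and $E_\om$ map local pairs to local pairs.
Neither increases the rank or the norm of a matrix, and
$N(\nn)/d_n\to1/\mu(\om)$. So both multiply the tails \eqref{tail} of sequences
and of functions by at most $1/\mu(\om)$. Being linear, they are continuous.
Therefore
\[
R_\om(\C_Q)\subseteq\C_\om=R_\om E_\om(\C_\om)\subseteq R_\om(\C_Q).\qedhere
\]
\end{proof}

In particular, \eqref{isometry} with $B=A$ shows that the symbol of a reduced
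GLT sequence is unique a.e.

\subsection{Axioms of Reduced GLT}

The following is \cite[Theorem 4.1]{reduced}, with ``Hermitian'' relaxed to
``normal'' in \textbf{GLT\,1} and \textbf{GLT\,6}.

\begin{theorem}\label{main}
Let $\om\subseteq[0,1]^d$ be Peano--Jordan measurable with $\mu(\om)>0$. For
sequences on $\om$ the following hold.
\begin{enumerate}[label=\textup{\textbf{GLT\,\arabic*.}},leftmargin=48pt]
\item If $A\GLTom\kappa$, then $A\sim_\sigma\kappa$. If moreover all $A_n$ are
normal, then $A\sim_\lambda\kappa$.
\item If $A\GLTom\kappa$ and $A_n=X_n+Y_n$, with $X_n$ Hermitian and
$\|Y_n\|_2^2=o(d_n)$, then $A\sim_\lambda\kappa$.
\item $T^\om(f)\GLTom f(\theta)$ for $f\in L^1([-\pi,\pi]^d)$;
$D^\om(a)\GLTom a(x)$ for $a:Q\to\mathbb C$ continuous a.e.; and $Z\GLTom0$ for
$Z\sim_\sigma0$.
\item If $A\GLTom\kappa$ and $B\GLTom\xi$, then $A^*\GLTom\overline\kappa$,
$AB\GLTom\kappa\xi$, and $\alpha A+\beta B\GLTom\alpha\kappa+\beta\xi$ for
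$\alpha,\beta\in\mathbb C$.
\item If $A\GLTom\kappa$ and $\kappa\ne0$ a.e., then the Moore--Penrose
pseudoinverses satisfy $\{A_n^\dag\}_n\GLTom\kappa^{-1}$.
\item If $A\GLTom\kappa$, all $A_n$ are normal and $f:\mathbb C\to\mathbb C$ is
continuous, then $\{f(A_n)\}_n\GLTom f(\kappa)$.
\item $A\GLTom\kappa$ if and only if there are $B^{(m)}\GLTom\kappa_m$ with
$B^{(m)}\to A$ a.c.s.\ and $\kappa_m\to\kappa$ in measure.
\item If $A\GLTom\kappa$ and $B^{(m)}\GLTom\kappa_m$, then $B^{(m)}\to A$
a.c.s.\ if and only if $\kappa_m\to\kappa$ in measure.
\item If $A\GLTom\kappa$, there are finitely many smooth $a_{j,m}$ and
trigonometric polynomials $f_{j,m}$ for each $m$, such that
$\sum_ja_{j,m}(x)f_{j,m}(\theta)\to\kappa$ a.e.\ and
$\sum_jD^\om(a_{j,m})T^\om(f_{j,m})\to A$ a.c.s.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{identification}, we may work in $\C_\om$. Lemma \ref{closure}
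gives \textbf{GLT\,4}, \textbf{GLT\,7}, \textbf{GLT\,8} and the first half of
\textbf{GLT\,1}. Lemma \ref{generators} gives \textbf{GLT\,3} and
\textbf{GLT\,9}. We prove the rest in the order in which it is needed.

\medskip\noindent\textbf{GLT\,6.}
Choose polynomials $q_m$ with $|f(z)-q_m(z,\overline z)|\le1/m$ for $|z|\le m$.
The pair $(q_m(A,A^*),q_m(\kappa,\overline\kappa))$ is in $\C_\om$. Diagonalizing
$A_n$ unitarily shows that the tail of $f(A)-q_m(A,A^*)$ at $1/m$ is at most
$\tau_A(m)$, which tends to $0$ since $A$ is s.u. So $q_m(A,A^*)\to f(A)$ by
\eqref{ptau}. Also $q_m(\kappa,\overline\kappa)\to f(\kappa)$ pointwise, and
$\C_\om$ is closed.

\medskip\noindent\textbf{GLT\,1}, second half.
It is enough to consider $F\in C_c(\mathbb C)$ with $F\ge0$. By \textbf{GLT\,6},
$F(A)\sim_\sigma F(\kappa)$, and the singular values of $F(A_n)$ are the numbers
$F(\lambda_j(A_n))$. A test function equal to the identity on $[0,\max F]$
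gives $d_n^{-1}\sum_jF(\lambda_j(A_n))\to\langle F(\kappa)\rangle$.

\medskip\noindent\textbf{GLT\,2.}
Take a Schur form $A_n=U_n(\Lambda_n+S_n)U_n^*$, with $U_n$ unitary,
$\Lambda_n$ diagonal and $S_n$ strictly upper triangular. Then $S_n$ is the
strictly upper triangular part of
$U_n^*(A_n-A_n^*)U_n=U_n^*(Y_n-Y_n^*)U_n$. So the normal matrix
$M_n=U_n\Lambda_nU_n^*$ satisfies
\[
\|A_n-M_n\|_2=\|S_n\|_2\le2\|Y_n\|_2=o(\sqrt{d_n}).
\]
By \eqref{small}, $p(A-M)=0$, so $(M,\kappa)\in\C_\om$, and
$M\sim_\lambda\kappa$ by \textbf{GLT\,1}. But $M_n$ and $A_n$ have the same
eigenvalues.

\medskip\noindent\textbf{GLT\,5.}
Let $f_m(z)=1/\max(|z|,m^{-2})$. By \textbf{GLT\,4} and \textbf{GLT\,6},
\[
B^{(m)}:=f_m(A^*A)A^*\GLTom f_m(|\kappa|^2)\,\overline\kappa .
\]
This symbol equals $\kappa^{-1}$ where $|\kappa|\ge1/m$, so it tends to
$\kappa^{-1}$ a.e. Likewise, the singular value decomposition shows that
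$\rk(B_n^{(m)}-A_n^\dag)\le\#\{j:\sigma_j(A_n)\le1/m\}$. Since
$A\sim_\sigma\kappa$ and $[0,1/m]$ is closed,
\[
\limsup_n d_n^{-1}\rk(B_n^{(m)}-A_n^\dag)\le\mathbb P(|\kappa|\le1/m)\xrightarrow{m\to\infty}0 .
\]
Thus $B^{(m)}\to A^\dag$ by \eqref{small}, and $(A^\dag,\kappa^{-1})\in\C_\om$.
\end{proof}

\begin{remark}\label{LT}
The definition of GLT sequences in \cite{book} starts from the matrices
$LT_n^\mm(a,f)$, with $a$ Riemann integrable and $f\in L^1$. Setting
$\bm q=\lfloor\nn/\mm\rfloor$, their $(\ii,\jj)$ entry is
$a(\bm b/\mm)f_{\ii-\jj}$ if
$\lceil\ii/\bm q\rceil=\lceil\jj/\bm q\rceil=\bm b\le\mm$, and zero otherwise.
A sequence is locally Toeplitz with symbol $af$ if it is the limit of
$LT^\mm(a,f)$ as $\mm\to\infty$, and GLT pairs are the limits of finite sums of
locally Toeplitz pairs.

This agrees with Definition \ref{defGLT}. Indeed, the pair
$(LT^\mm(a,f),\,a(\lceil\mm x\rceil/\mm)f(\theta))$ is local on $Q$ when $f$ is
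a trigonometric polynomial. It lies in $\C_Q$ for all $f\in L^1$, by
\eqref{tracenorm} applied to each block. Its symbol tends a.e.\ to $af$, so
$LT^\mm(a,f)\to D(a)T(f)$ by \eqref{isometry}. Hence $A$ is locally Toeplitz
with symbol $af$ exactly when $p(A-D(a)T(f))=0$. The unbounded $a$ allowed in
Definition \ref{defGLT} add nothing, by Lemma \ref{generators}(b).
\end{remark}

\subsection{Isometry with Measurable Functions}\label{iso}

The companion results of \cite[Section 4.3]{reduced} need only one more step.

\begin{theorem}
Let $\om$ be as in Theorem \ref{main}. Modulo the sequences $Z\sim_\sigma0$,
the symbol map is an isometric $*$-isomorphism from the reduced GLT sequences
onto the measurable functions on $\om\times[-\pi,\pi]^d$. In particular, the
reduced GLT space is complete.
\end{theorem}
\begin{proof}
The map is an isometric $*$-homomorphism by Lemma \ref{closure}, and
\textbf{GLT\,1} and \textbf{GLT\,3} identify its kernel. To see that it is onto,
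fix $\kappa$. Lemma \ref{generators}(b) provides local pairs $(B^{(m)},g_m)$
with $p(g_m-\kappa)<2^{-m}$. By \eqref{isometry}, there are
$\nu_1<\nu_2<\cdots$ such that
\[
p(B_n^{(m)}-B_n^{(l)})<2^{1-l}\qquad\text{for all }l\le m\text{ and }n\ge\nu_m .
\]
Put $A_n=B_n^{(m)}$ for $\nu_m\le n<\nu_{m+1}$, and $A_n=0$ for $n<\nu_1$. Then
$p(A-B^{(l)})\le2^{1-l}$ for every $l$, so $(A,\kappa)\in\C_\om$. Completeness
follows from that of convergence in measure.
\end{proof}

\section{Future Work}\label{future}

We have treated scalar symbols on bounded domains, which is the setting of
\cite{reduced}. Since the shape of $\om$ enters only through \eqref{geometry},
it is natural to try local pairs on the unbounded domains of \cite{unbounded}.
Matrix-valued symbols are another direction. There our proof of \textbf{GLT\,2}
would need a change, because it approximates the sequence by normal matrices,
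and the scalar functional calculus would have to be extended first.

\begin{thebibliography}{99}
\bibitem{unbounded} A.~Adriani, A.~J.~A.~Schiavoni-Piazza, \emph{The $*$-algebra of unbounded GLT: construction and theoretical foundations}, arXiv:2602.23879 (2026).
\bibitem{equivalence} G.~Barbarino, \emph{Equivalence between GLT sequences and measurable functions}, Linear Algebra Appl. 529 (2017), 397--412.
\bibitem{measures} G.~Barbarino, \emph{Spectral measures}, in Structured Matrices in Numerical Linear Algebra, Springer INdAM Series 30, 2019.
\bibitem{reduced} G.~Barbarino, \emph{A systematic approach to reduced GLT}, BIT Numer. Math. 62 (2022), 681--743; arXiv:2010.03492. Numbering refers to the preprint.
\bibitem{normal} G.~Barbarino, C.~Garoni, \emph{Normal form for GLT sequences, functions of normal GLT sequences, and spectral distribution of perturbed normal matrices}, arXiv:1805.08708.
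\bibitem{perturbation} G.~Barbarino, S.~Serra-Capizzano, \emph{Non-Hermitian perturbations of Hermitian matrix-sequences and applications to the spectral analysis of the numerical approximation of partial differential equations}, Numer. Linear Algebra Appl. 27 (2020), e2286.
\bibitem{BS} I.~Benjamini, O.~Schramm, \emph{Recurrence of distributional limits of finite planar graphs}, Electron. J. Probab. 6 (2001), no.~23.
\bibitem{BM} A.~Bourget, T.~McMillen, \emph{A first Szeg\H o's limit theorem for a class of non-Toeplitz matrices}, arXiv:1511.06020.
\bibitem{FK} T.~Fack, H.~Kosaki, \emph{Generalized $s$-numbers of $\tau$-measurable operators}, Pacific J. Math. 123 (1986), 269--300.
\bibitem{tensor} C.~Garoni, \emph{Tensor product of GLT sequences}, arXiv:2603.00083 (2026).
\bibitem{book} C.~Garoni, S.~Serra-Capizzano, \emph{Generalized Locally Toeplitz Sequences: Theory and Applications}, Vol.~II, Springer, 2018.
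\bibitem{KMS} M.~Kac, W.~L.~Murdock, G.~Szeg\H o, \emph{On the eigen-values of certain Hermitian forms}, J. Rational Mech. Anal. 2 (1953), 767--800.
\bibitem{Kahan} W.~Kahan, \emph{Spectra of nearly Hermitian matrices}, Proc. Amer. Math. Soc. 48 (1975), 11--17.
\bibitem{SC03} S.~Serra-Capizzano, \emph{Generalized locally Toeplitz sequences: spectral analysis and applications to discretized partial differential equations}, Linear Algebra Appl. 366 (2003), 371--402.
\bibitem{SC06} S.~Serra-Capizzano, \emph{The GLT class as a generalized Fourier analysis and applications}, Linear Algebra Appl. 419 (2006), 180--233.
\bibitem{Tilli} P.~Tilli, \emph{Locally Toeplitz sequences: spectral properties and applications}, Linear Algebra Appl. 278 (1998), 91--120.
\end{thebibliography}

\end{document}
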